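# Linear Strategies in Gaussian Influence Diagrams: An Exact Optimality Test for Two Decisions and a Certificate for Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Without perfect recall, local algorithms for influence diagrams guarantee only local optimality, and in Gaussian diagrams even the best linear strategy can lose to a nonlinear one. In this work, we use the variational form of expected utility to study when this happens. For two decisions, we give an explicit inequality that is necessary and sufficient for a stationary linear strategy to be optimal among all measurable strategies. We treat strictly convex quadratic costs, and also Gaussian augmented distributions in which only chance variables are observed. As a consequence, we find the exact set of parameters for which Witsenhausen's 1968 problem has an affine optimum. For any number of decisions with quadratic costs and noisy signals, we give a convex certificate of global optimality, a spectral sufficient condition with a sharp threshold, and an iteration that finds the global optimum on weakly coupled networks of any size.

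## 1 Introduction

Influence diagrams (IDs) describe structured decision problems under uncertainty. With *perfect recall*, the maximum expected utility (MEU) is given by dynamic programming. Limited memory influence diagrams (LIMIDs) [Lauritzen and Nilsson, 2001] drop this assumption in order to model teams and distributed systems. Liu and Ihler [2012] wrote MEU as an entropy maximization problem, which is convex under perfect recall and generally non-convex otherwise, and derived belief propagation algorithms from it. On an arbitrary junction tree, their fixed points are *person-by-person* optimal: no single policy can be improved. One would like to know when such a strategy is globally optimal.

Gaussian models are the natural first case, since Gaussian inference reduces to linear algebra, as does Gaussian decision making with perfect recall [Shachter and Kenley, 1989]. However, Witsenhausen [1968] gave a problem with two scalar decisions in which a nonlinear strategy beats every linear one. The classical positive results require a special information pattern [Radner, 1962, Ho and Chu, 1972] or a special form of the cost [Bansal and Başar, 1987]. They do not say whether a given diagram outside these classes has a linear optimum.

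In this work, we answer that question for two decisions of arbitrary dimensions, in the additive and multiplicative Gaussian models of Section 2. A person-by-person optimal linear strategy is globally optimal if and only if one explicit inequality holds. When the inequality holds, an entropy bound excludes every nonlinear deviation. When it fails, the two decision makers gain by deviating together on an event far out in the Gaussian tail.

Witsenhausen's problem has a control weight $k$ and an initial standard deviation $\sigma$. We find that an affine strategy is optimal whenever $k\ge2$ or $\sigma\le1/2$, and that the exact boundary of the affine region is the curve

$$k=(1+\rho)\sqrt{\rho(2-\rho)},\qquad \sigma=\frac{1}{(2-\rho)\sqrt{1-\rho^2}},\qquad 0<\rho<1 .$$

For more than two decisions, our conditions are sufficient, and we do not claim that they are necessary for each diagram. With quadratic costs and noisy signals, it is enough that a matrix $M$ of signaling gains satisfies $\lambda_{\max}(M+M^\top)\le1/2$. This threshold cannot be raised for any pattern of gains. We also show that weakly coupled networks with private observation noise have exactly optimal linear strategies, whatever their size and topology.

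Section 2 introduces the models. Section 3 gives the optimality tests, and Section 4 develops them for networks. Examples follow in Section 5, related work in Section 6, and open questions in Section 7. The longer proofs are in the appendix.

## 2 Background

### 2.1 Gaussian Influence Diagrams

There are $m$ vector-valued decisions $u=(u_1,\dots,u_m)$ with observations $y=(y_1,\dots,y_m)$. A *strategy* $\delta$ consists of measurable policies $u_i=\delta_i(y_i)$. Throughout, *optimal* means optimal among all strategies. Randomization cannot help, since it only averages the values of deterministic strategies.

We write $|\cdot|$ for the Euclidean norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$ for a random vector, and $\|\cdot\|_{\rm op}$ for the operator norm. For a matrix whose rows are grouped by decisions, the subscript $i$ denotes the $i$-th block row.

**Additive Utilities.** Let $\omega$ be standard Gaussian in $\mathbb R^n$. An *additive diagram* asks to minimize

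$$J(\delta)=\mathbb E|A\omega+Cu|^2,\qquad\text{where}\quad y=H\omega+Ku. \tag{1}$$

Here $K$ is strictly block lower triangular and $C$ is injective. A centered linear-Gaussian ID with nonnegative quadratic costs takes this form once its chance nodes are substituted out, provided the total cost is then strictly convex in $u$. We call $j$ an *ancestor* of $i$ if a path of nonzero blocks of $K$ leads from $j$ to $i$.

**Multiplicative Utilities.** Liu and Ihler [2012] specify a problem by its *augmented distribution* $q\propto\exp\theta$, the product of the utility and the conditional densities of the chance nodes. Let $r$ be the vector of chance variables, and let each $y_i$ be a subvector of $r$. A *multiplicative diagram* asks to maximize

$$\mathrm{EU}(\delta)=\int \exp\theta\big(r,\delta_1(y_1),\dots,\delta_m(y_m)\big)\,dr, \tag{2}$$

where $\theta(r,u)$ is a negative definite quadratic form. We write $\mathrm{MEU}=\sup_\delta\mathrm{EU}(\delta)$. Decisions are not observed directly, but they may influence later observations through the densities inside $\theta$. Unobserved chance variables can be integrated out, so we assume that every coordinate of $r$ belongs to some $y_i$.

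### 2.2 Linear Strategies

A *linear strategy* is $u=Ly$ with $L$ block diagonal. Both models are centered, so adding constants to a linear strategy never improves it. We fix $L$ and describe any other strategy by its *deviations*

$$v_i=u_i-L_iy_i,$$

which are arbitrary measurable functions of $y_i$.

In the additive model, put

$$Y=(I-KL)^{-1}H,\qquad G=K(I-LK)^{-1},\qquad F=C(I-LK)^{-1},$$

and let $R=F^\top F\succ0$ and $Z=F^\top(A+CLY)$. Substituting into (1) gives

$$y=Y\omega+Gv,\qquad J(\delta)-J(L)=\mathbb E\big[v^\top Rv+2v^\top Z\omega\big]. \tag{3}$$

The block $G_{ij}$ vanishes unless $j$ is an ancestor of $i$. A strategy of finite cost has $\|v\|<\infty$, because $C$ is injective.

In the multiplicative model, let $\gamma(r)\propto\exp\theta(r,Ly)$ be the Gaussian density induced by $L$. Choose linear coordinates $\omega$ for $r$ in which $\gamma$ is standard, and write $y=Y\omega$. Expanding $\theta$ in $v$ defines $R$ and $Z$ through

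$$\theta(r,u)=\log\mathrm{EU}(L)+\log\gamma(r)-\tfrac12\big(v^\top Rv+2v^\top Z\omega\big). \tag{4}$$

Negative definiteness of $\theta$ means that $a^\top Ra>|Z^\top a|^2$ for all $a\ne0$.

**Stationarity.** Let $\mathcal Y_i$ be the row space of $Y_i$, with orthogonal projection $P_i$. In both models, the derivative of the objective with respect to $L_i$ is a nonzero multiple of $Z_iY_i^\top$. We call $L$ *stationary* if

$$Z_iP_i=0\quad\text{for all } i .$$

In words, the marginal cost $Z_i\omega$ of decision $i$ is independent of its observation $Y_i\omega$. Applying (3) or (4) with a single nonzero $v_i$ shows that a linear strategy is stationary exactly when it is person-by-person optimal. Only stationary strategies therefore need to be tested.

## 3 Duality and Global Optimality

Under a stationary strategy, a decision maker knows nothing about its own marginal cost. The following lemma bounds what it can gain when the joint law changes.

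**Lemma 3.1.** *Let $(\xi,w)$ be random vectors with finite second moments, $P$ an orthogonal projection, and $B$ a matrix with $BP=0$. Let $D$ be the expected KL divergence of the conditional law of $(I-P)\xi$ given $(P\xi,w)$ from the standard Gaussian on $\ker P$. Then*

$$|\mathbb E\,w^\top B\xi|\le\|B^\top w\|\sqrt{2D}.$$

*If $w$ is a function of $P\xi$, then $D$ is at most the KL divergence of the law of $\xi$ from the standard Gaussian.*

*Proof.* A law with mean $c$ has divergence at least $|c|^2/2$ from the standard Gaussian, by the dual form of the log-partition function applied to $x\mapsto c^\top x$. Hence $c=\mathbb E[(I-P)\xi\mid P\xi,w]$ satisfies $\|c\|^2\le2D$. Since $\mathbb E\,w^\top B\xi=\mathbb E\,w^\top Bc$, Cauchy–Schwarz gives the bound. The last claim is the chain rule for KL divergence. □

### 3.1 Multiplicative Utilities

Let $\Gamma\succeq0$ be a covariance matrix for $(r,u)$, and let $y_i^c$ be the coordinates of $r$ outside $y_i$. Define

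$$\Psi(\Gamma)=\mathbb E_\Gamma\,\theta+\min_i\psi_i(\Gamma),\qquad \psi_i(\Gamma)=h(y_i)+h(y_i^c\mid y_i,u_i), \tag{5}$$

where the differential entropies are those of the centered Gaussian with covariance $\Gamma$, and may equal $-\infty$. Schur complements are matrix concave, and $\log\det$ is concave and increasing, so $\Psi$ is concave.

For $m=2$, the function $\mathbb E\theta+\psi_1$ is the perfect recall dual of Liu and Ihler [2012, Eq. (8)] for the relaxation in which decision 1 moves first and decision 2 sees everything. Likewise, $\psi_2$ corresponds to the opposite order. Thus (5) imposes both relaxations on a single distribution.

**Theorem 3.2.** *Let $L$ be a stationary linear strategy of a multiplicative diagram.*

*(a). For any $m$, we have $\log\mathrm{MEU}\le\sup\Psi$. If*

$$\mathbb E\,v^\top Rv\ \ge\ \Big(\sum_i\|Z_i^\top v_i\|\Big)^2$$

*for every square-integrable random vector $v$, then $\sup\Psi=\log\mathrm{EU}(L)$ and $L$ is optimal.*

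*(b). For $m=2$, the following are equivalent: (i) $L$ is optimal; (ii) $\sup\Psi=\log\mathrm{EU}(L)$; (iii) for all vectors $a=(a_1,a_2)$,*

$$a^\top Ra\ \ge\ \big(|Z_1^\top a_1|+|Z_2^\top a_2|\big)^2. \tag{6}$$

*Proof.* See Appendix B. □

Log-concavity of $q$ already gives $a^\top Ra\ge|Z_1^\top a_1+Z_2^\top a_2|^2$. Global optimality replaces the norm of the sum by the sum of the norms. Part (b) also shows that, for two decisions, the convex relaxation (5) is tight whenever a linear optimum exists.

### 3.2 Additive Utilities

In the additive model, the joint law changes through signaling. Let $\mathcal W_i$ be the sum of the spaces $\mathcal Y_j$ over the ancestors $j$ of $i$. Let $\Pi_i$ and $O_i$ be the orthogonal projections onto $\mathcal W_i^\perp$ and $\mathcal W_i+\mathcal Y_i$, respectively. The matrix

$$N_i=Y_i\Pi_iY_i^\top$$

is the covariance of the part of observation $i$ that its ancestors cannot predict. It equals the conditional covariance of $H_i\omega$ given the $H_j\omega$ of the ancestors, so it does not depend on $L$.

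We say that *signals are noisy* if the range of $K_i$ lies in the range of $N_i$ for every $i$. This holds, for example, if each observation that can be influenced has its own independent nondegenerate noise. For $a=(a_1,\dots,a_m)$, define

$$T_ia=O_iZ_i^\top a_i,\qquad S_ia=\Pi_iY_i^\top N_i^{+}G_ia,$$

where $N_i^+$ is the pseudo-inverse. The map $T_i$ measures what decision $i$ could learn about its marginal cost from its ancestors. With noisy signals we have $Y_iS_i=G_i$, so $S_ia$ is a shift of the noise that imitates the deviation $a$ at observation $i$.

Consider the quantity

$$\Lambda=\min_{V\succeq0,\ \operatorname{tr}V=1}\Big\{\operatorname{tr}(RV)-2\sum_i\Big[\operatorname{tr}(T_iVS_i^\top)+\sqrt{\operatorname{tr}(T_iVT_i^\top)\operatorname{tr}(S_iVS_i^\top)}\Big]\Big\}. \tag{7}$$

This is a convex program, since the geometric mean is concave.

**Theorem 3.3.** *Let $L$ be a stationary linear strategy of an additive diagram with noisy signals. Every strategy $\delta$ of finite cost satisfies*

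$$J(\delta)-J(L)\ge\Lambda\|v\|^2 .$$

*In particular, $L$ is optimal if $\Lambda\ge0$, and is the almost surely unique optimum if $\Lambda>0$.*

*Proof.* Fix $i$. By induction along the order of the decisions, the deviations of the ancestors of $i$ are functions of the projection of $\omega$ onto $\mathcal W_i$, and $v_i$ is a function of $O_i\omega$. The latter fact gives

$$\mathbb E\,v_i^\top Z_i\omega=\mathbb E\,v_i^\top Z_iO_i\omega.$$

Put $\xi=\omega+S_iv$. The shift $S_iv$ lies in $\mathcal W_i^\perp$ and depends only on the component of $\omega$ in $\mathcal W_i$. Conditioning on that component shows that the law of $\xi$ has divergence exactly $\|S_iv\|^2/2$ from the standard Gaussian.

Moreover, $y_i=Y_i\xi$, so $v_i$ is a function of $P_i\xi$. Stationarity gives $Z_iO_iP_i=0$. Lemma 3.1 with $B=Z_iO_i$ now yields $|\mathbb E\,v_i^\top Z_iO_i\xi|\le\|T_iv\|\|S_iv\|$. Therefore

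$$\mathbb E\,v_i^\top Z_i\omega\ \ge\ -\mathbb E\langle T_iv,S_iv\rangle-\|T_iv\|\,\|S_iv\| .$$

Substitute this into (3) and, if $\|v\|>0$, take $V=\mathbb E[vv^\top]/\|v\|^2$ in (7). □

For two decisions the certificate is exact. Noiseless signals can be included as well, which gives a test for every additive diagram with $m=2$.

**Theorem 3.4.** *Let $L$ be a stationary linear strategy of an additive diagram with two decisions. Write $T=T_2$ and $S=S_2$.*

*(a). If signals are noisy, then $L$ is optimal if and only if*

$$a^\top Ra\ \ge\ 2\langle Ta,Sa\rangle+2|Ta|\,|Sa|\qquad\text{for all } a. \tag{8}$$

*This condition is equivalent to $\Lambda\ge0$.*

*(b). If signals are not noisy, then $L$ is optimal if and only if $T=0$.*

*Proof.* See Appendix C. □

When (8) fails, a better strategy is simple to describe. The first decision maker adds a large constant to its action when its observation falls in a distant half-space. This moves the second observation to a region that would otherwise be even less likely than the half-space. The second decision maker recognizes the event and responds with a constant of its own. The gain can be very small, but the theorem shows that if any nonlinear strategy improves on $L$, then one of this form does.

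## 4 Networks and Algorithms

We now turn to additive diagrams with many decisions.

### 4.1 A Spectral Condition

Let $S_{ij}$ be the block of $S_i$ that acts on $a_j$. Define the $m\times m$ *gain matrix* of a stationary linear strategy by

$$M_{ij}=\frac{\|T_i\|_{\rm op}\,\|S_{ij}\|_{\rm op}}{\lambda_{\min}(R)} .$$

The numerator multiplies the uncertainty of decision $i$ by the strength of the channel from $j$ to $i$. The denominator is the curvature of the cost.

**Theorem 4.1.** *(a). In an additive diagram with noisy signals, a stationary linear strategy is optimal if its gain matrix satisfies*

$$\lambda_{\max}(M+M^\top)\le\tfrac12 .$$

*(b). Let $\bar M$ be any nonnegative, strictly lower triangular matrix with $\lambda_{\max}(\bar M+\bar M^\top)>\tfrac12$. There is an additive diagram with noisy signals, scalar decisions and scalar observations whose best linear strategy has $M\le\bar M$ entrywise and is not optimal.*

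*Proof.* (a) Given $V$ in (7), let $z_i=(\operatorname{tr}V_{ii})^{1/2}$, so that $|z|=1$. By the Cauchy–Schwarz and triangle inequalities, the $i$-th bracket is at most $2\lambda_{\min}(R)\sum_jz_iM_{ij}z_j$. Hence

$$\Lambda\ge\lambda_{\min}(R)\big(1-2\lambda_{\max}(M+M^\top)\big),$$

and Theorem 3.3 applies. (b) See Appendix D. □

### 4.2 A Parallel Policy Update

The tests above start from a stationary strategy. Under weak coupling, one can be found by updating all policies simultaneously:

$$L_i\ \leftarrow\ L_i-Z_iY_i^\top(Y_iY_i^\top)^{-1}. \tag{9}$$

Each decision subtracts the regression of its marginal cost on its observation, so a step requires only Gaussian inference.

**Theorem 4.2.** *For every $b\ge1$ there is $\eta>0$, depending only on $b$, with the following property. Consider an additive diagram in which each observation has private unit noise, that is, $H=[H'\ \ I]$. Suppose that*

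$$\|H\|_{\rm op}\le b,\qquad \|A\|_{\rm op}\le b,\qquad \|K\|_{\rm op}\le\eta,\qquad \|C^\top C-I\|_{\rm op}\le\eta .$$

*Then the iterates $L^t$ of (9), started at zero, satisfy $\|L^t-L\|_{\rm op}\le(2b+1)2^{-t}$ for a linear strategy $L$ that is the almost surely unique optimum among all strategies.*

*Proof.* See Appendix E. □

The constant $\eta$ does not depend on the number of decisions, their dimensions, or the graph. In this regime, nonlinear signaling gains exactly nothing.

## 5 Examples

**Witsenhausen's Problem.** Let $k,\sigma>0$ and

$$y_1=\sigma\omega_1,\qquad y_2=y_1+u_1+\omega_2,\qquad J=\mathbb E\big[k^2u_1^2+(y_1+u_1-u_2)^2\big].$$

The function $\varphi(\rho)=\rho(2-\rho)(1+\rho)^2$ increases from $0$ to $4$ on $[0,1]$. For $k<2$, let $\rho_k\in(0,1)$ solve $\varphi(\rho_k)=k^2$.

**Corollary 5.1.** *Witsenhausen's problem has an optimal affine strategy if and only if either $k\ge2$, or $k<2$ and*

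$$\sigma\le\frac1{(2-\rho_k)\sqrt{1-\rho_k^2}} .$$

*Proof.* Put $s=\sigma(1+L_1)$ and $\rho=s/\sqrt{1+s^2}$. The stationarity equations are

$$L_2=\rho^2,\qquad \sigma=\sigma(s):=s+\frac{s}{k^2(1+s^2)^2},$$

which force $s>0$. The matrices in Theorem 3.4 are given by

$$a^\top Ra=k^2a_1^2+\big((1-\rho^2)a_1-a_2\big)^2,\qquad Sa=(0,a_1),\qquad Ta=a_2\big(-(1-\rho^2)s,\ \rho^2\big).$$

Thus $\langle Ta,Sa\rangle=\rho^2a_1a_2$ and $|Ta||Sa|=\rho|a_1a_2|$. Condition (8) becomes

$$\big(k^2+(1-\rho^2)^2\big)a_1^2+a_2^2\ \ge\ 2a_1a_2+2\rho|a_1a_2| .$$

This holds for all $a$ exactly when $k^2+(1-\rho^2)^2\ge(1+\rho)^2$, that is, when $k^2\ge\varphi(\rho)$.

It remains to translate this range of $s$ into a range of $\sigma$. We have

$$\sigma'(s)=1-\frac{3s^2-1}{k^2(1+s^2)^3}.$$

This is positive if $s^2\le1/3$. If $s^2>1/3$ and $k^2\ge\varphi(\rho)$, then $\rho>1/2$ and $k^2>27/16$, so it is again positive. Hence $\sigma(s)$ increases on the interval of $s$ that pass the test.

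For $k\ge2$, this interval and its image are both $(0,\infty)$. For $k<2$, the interval ends at $\rho=\rho_k$, where

$$\sigma(s)=\frac{s(1+\rho_k)^2}{k^2}=\frac1{(2-\rho_k)\sqrt{1-\rho_k^2}}.\qquad\square$$

**A Static Team.** In a *static* team, no decision influences any observation. With strictly convex quadratic costs, such teams have linear optima [Radner, 1962]; this is the case $S_i=0$ of Theorem 3.3. The corresponding statement for multiplicative utilities is false. Take $r=(y_1,y_2)$ and

$$-2\theta=(y_2-u_1)^2+(y_1-u_2)^2+2u_1^2+3u_1u_2+2u_2^2 .$$

Splitting off a small multiple of $|r|^2$ as a prior shows that this is a static team with independent observations. Its utility is the exponential of a negative definite quadratic.

For a linear strategy, put $s=L_1+L_2$ and $p=L_1L_2$. Then $\mathrm{EU}(L)=2\pi d^{-1/2}$, where

$$d=(1+3L_1^2)(1+3L_2^2)-\big(s-\tfrac32p\big)^2\ \ge\ 1+\tfrac12(s+3p)^2+\tfrac94p^2 .$$

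So $L=0$ is a best linear strategy. At $L=0$ we have $a^\top Ra=3(a_1^2+a_1a_2+a_2^2)$ and $|Z_i^\top a_i|=|a_i|$. Condition (6) fails at $a=(1,-1)$, since $3<4$. Therefore no affine strategy is optimal.

## 6 Related Works

Linear strategies are optimal for quadratic Gaussian teams that are static [Radner, 1962] or partially nested [Ho and Chu, 1972]. Krainak et al. [1982] extend the static result to convex, risk-averse exponential costs; the utility in (2) has the opposite, risk-seeking sign. The closest earlier exact result is that of Bansal and Başar [1987]. They use information inequalities to prove affine optimality in scalar two-decision problems whose cost has no product of the two decisions. Srikant and Başar [1992] obtain asymptotic solutions for weakly coupled teams, and Zhu and Başar [2026] solve a multistage problem with the signaling policies restricted to be linear.

For Witsenhausen's problem, Mitter and Sahai [1999] show that the nonlinear advantage can be unbounded. Wu and Verdú [2011] show that affine strategies are asymptotically optimal as $\sigma\to0$, and suboptimal for small $k$ and large $\sigma$. Grover and Sahai [2010] and Grover et al. [2013] obtain constant-factor approximations from information-theoretic lower bounds. Bounding the information in a signal by its power, as we do in Theorem 3.3, is the idea behind those bounds and that of Bansal and Başar.

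Choudhuri and Mitra [2012] give a characterization of the optimal cost in the limit of many independent copies. A lower bound for that limit also applies to one copy, so the sufficiency half of Corollary 5.1 should be derivable from it. The necessity half is not, since their strategies use long blocks. We know of no earlier determination of the affine region of the scalar problem, or of an exact test for general two-decision diagrams.

Several of our tools have precedents. The change of measure in Theorem 3.3 is related to the static reduction of Witsenhausen [1988]. The use of rare, large signals recalls capacity per unit cost [Verdú, 1990]. Lemma A.1 is the rank-one decomposition argument of Sturm and Zhang [2003]. Combining several entropy bounds, as in (5), follows the approach of Wainwright et al. [2005]. Finally, Theorem 4.1 plays a role similar to walk-summability in Gaussian belief propagation [Malioutov et al., 2006].

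## 7 Conclusion

We have given an exact test for the optimality of linear strategies in two-decision Gaussian diagrams, and sufficient conditions for larger ones. An exact test for three or more decisions remains open, as does an analogue at positive temperature. Our results also do not identify the optimal nonlinear strategy when the test fails.

## Appendix

### A Two Lemmas

The first lemma passes from fixed vectors to random vectors.

**Lemma A.1.** *Let $Q$ be symmetric, and suppose that $a^\top Qa\ge2|B_1a||B_2a|$ for all $a$. Then $\mathbb E\,v^\top Qv\ge2\|B_1v\|\|B_2v\|$ for every square-integrable $v$.*

*Proof.* The hypothesis gives $Q\succeq0$, which settles the case where one of the two norms is zero. Otherwise, put $\alpha=\|B_2v\|/\|B_1v\|$ and $V=\mathbb E[vv^\top]$. The symmetric matrix

$$V^{1/2}(\alpha^2B_1^\top B_1-B_2^\top B_2)V^{1/2}$$

has trace zero. Its quadratic form therefore vanishes at some unit vector. Repeating this on the orthogonal complement gives an orthonormal basis $(e_l)$ of such vectors.

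The vectors $a^l=V^{1/2}e_l$ satisfy $V=\sum_la^l(a^l)^\top$ and $|B_2a^l|=\alpha|B_1a^l|$. Hence

$$\operatorname{tr}(QV)\ \ge\ 2\alpha\sum_l|B_1a^l|^2=2\|B_1v\|\|B_2v\|.\qquad\square$$

The second lemma constructs nonlinear improvements in additive diagrams. Given $\mu\in\mathbb R^n$ and $a=(a_1,\dots,a_m)$, put $\hat y_i=Y_i\mu+G_ia$. We call decision $i$

- a *leader* if $G_i=0$ and $\mu\in\mathcal Y_i$;
- a *follower* if every solution $x$ of $Y_ix=\hat y_i$ has $|x|>|\mu|$, which includes the case of no solutions.

**Lemma A.2.** *If every decision is a leader or a follower, and $a^\top Ra+2a^\top Z\mu<0$, then $L$ is not optimal.*

*Proof.* Since $R\succ0$, we have $\mu\ne0$. By compactness, there are $\epsilon>0$ and $d>|\mu|$ such that, for every follower $i$,

$$|Y_ix-\hat y_i|\le\epsilon\quad\Longrightarrow\quad|x|\ge d. \tag{10}$$

For large $t$, let $E_t=\{\langle\mu,\omega\rangle\ge t|\mu|^2\}$. Then $\mathbb P(E_t)=\exp(-t^2|\mu|^2/2+O(\log t))$. Define

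$$v_i=ta_i\,\mathbf 1[E_t]\ \text{ for leaders},\qquad v_i=ta_i\,\mathbf 1\big[|y_i-t\hat y_i|\le\epsilon t\big]\ \text{ for followers}.$$

These are valid policies, because the observation of a leader determines $\langle\mu,\omega\rangle$. Let $X=v^\top Rv+2v^\top Z\omega$.

Conditionally on $E_t$, the vector $\omega-t\mu$ has bounded second moments as $t\to\infty$. If $E_t$ occurs and $|Y(\omega-t\mu)|\le\epsilon t$, induction along the order of the decisions gives $v=ta$. Also, $|v|\le t|a|$ always. Thus $\omega/t\to\mu$ and $v/t\to a$ in conditional mean square, and

$$t^{-2}\,\mathbb E[X\mid E_t]\ \longrightarrow\ a^\top Ra+2a^\top Z\mu<0 .$$

Outside $E_t$, no leader deviates. If $v\ne0$, the first follower $i$ to deviate observes $y_i=Y_i\omega$. Then $\omega$ lies in the closed convex set $\{|Y_i\omega-t\hat y_i|\le\epsilon t\}$. By (10), this set is contained in a half-space at distance $td$ from the origin. Hence

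$$\mathbb P(v\ne0,\ E_t^c)\le m\,e^{-t^2d^2/2}.$$

Since $|X|\le O(t^2)(1+|\omega|)$, Hölder's inequality gives, for any fixed $\kappa\in(0,1)$,

$$\mathbb E\big[|X|\,\mathbf 1[E_t^c]\big]=O\big(t^2e^{-\kappa t^2d^2/2}\big).$$

Choose $\kappa$ with $\kappa d^2>|\mu|^2$. This contribution is then $o(\mathbb P(E_t))$, so $\mathbb EX<0$ for large $t$. Apply (3). □

### B Proof of Theorem 3.2

**Part (a).** Given $\delta$, let $\tau$ be the law of $r$ with density proportional to the integrand of (2), and set $u_i=\delta_i(y_i)$. Since $\theta$ is negative definite, $(r,u)$ has a finite second-moment matrix $\Gamma$. We have

$$\log\mathrm{EU}(\delta)=\mathbb E_\tau\theta+h_\tau(r).$$

As $u_i$ is a function of $y_i$,

$$h_\tau(r)=h_\tau(y_i)+h_\tau(y_i^c\mid y_i,u_i)\le\psi_i(\Gamma).$$

The inequality is the Gaussian maximum entropy bound, applied to $y_i$ and to the error of the best linear predictor of $y_i^c$ from $(y_i,u_i)$. Hence $\log\mathrm{EU}(\delta)\le\Psi(\Gamma)$.

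Now let $(r,u)$ be centered Gaussian with any covariance $\Gamma$ such that $\Psi(\Gamma)>-\infty$, and put $v=u-Ly$. Define

$$D_i=-\mathbb E\log\gamma(r)-\psi_i(\Gamma),\qquad D=\max_iD_i.$$

Each $D_i$ is a sum of two nonnegative terms. The first is the divergence of the law of $y_i$ from its law under $\gamma$. The second is the expected divergence of the law of $y_i^c$ given $(y_i,u_i)$ from $\gamma(\cdot\mid y_i)$. The second term is the divergence in Lemma 3.1 for $(\xi,w,P)=(\omega,v_i,P_i)$. By (4) and that lemma,

$$
\begin{aligned}
\Psi(\Gamma)-\log\mathrm{EU}(L)&=-\tfrac12\mathbb E\,v^\top Rv-\sum_i\mathbb E\,v_i^\top Z_i\omega-D\\
&\le-\tfrac12\mathbb E\,v^\top Rv+\sqrt{2D}\sum_i\|Z_i^\top v_i\|-D\\
&\le-\tfrac12\mathbb E\,v^\top Rv+\tfrac12\Big(\sum_i\|Z_i^\top v_i\|\Big)^2 .
\end{aligned}
$$

The hypothesis makes this nonpositive. Together with $\log\mathrm{EU}(L)\le\log\mathrm{MEU}\le\sup\Psi$, this proves (a).

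**Part (b).** Apply Lemma A.1 with $B_ia=Z_i^\top a_i$ and $Q=R-B_1^\top B_1-B_2^\top B_2$. It shows that (iii) implies the hypothesis of (a), and hence (ii). The bound in (a) shows that (ii) implies (i).

Suppose that (iii) fails at $a$. Put $f_i=Z_i^\top a_i\in\mathcal Y_i^\perp$ and $\beta=|f_1|+|f_2|$. Then

$$|f_1+f_2|^2<a^\top Ra<\beta^2,$$

so both $f_i$ are nonzero. Let $c_i=-\beta f_i/|f_i|$.

Every chance variable is observed, so $\mathcal Y_1+\mathcal Y_2$ is the whole space. Write $c_1-c_2=x_2-x_1$ with $x_i\in\mathcal Y_i$, and set $\mu=c_1+x_1=c_2+x_2$. Then $(I-P_i)\mu=c_i$, which gives

$$|P_i\mu|^2=|\mu|^2-\beta^2=:d^2,\qquad a^\top Z\mu=-\beta^2 .$$

Therefore $\ell:=|\mu|^2+2a^\top Z\mu+a^\top Ra$ satisfies $0<\ell<d^2$, where positivity follows from the definiteness of $\theta$.

Let decision $i$ deviate by $v_i=ta_i$ when $|P_i(\omega-t\mu)|\le1$, and by zero otherwise. Under $\gamma$ and for large $t$, each decision deviates with probability at most $e^{-(td-1)^2/2}$. Both deviate on the unit ball around $t\mu$. In (4), keep only this ball and the event that nobody deviates. This gives

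$$\frac{\mathrm{EU}(\delta)}{\mathrm{EU}(L)}\ \ge\ 1-2e^{-(td-1)^2/2}+e^{-t^2\ell/2-O(t)} .$$

The right side exceeds $1$ for large $t$, so (i) fails. □

### C Proof of Theorem 3.4

**Part (a).** We have $S_1=0$. Apply Lemma A.1 with $Q=R-T^\top S-S^\top T$, $B_1=T$ and $B_2=S$. It shows that (8) implies $\Lambda\ge0$. The converse follows by taking $V$ of rank one. Theorem 3.3 then gives sufficiency.

Suppose that (8) fails at $a$, and put $f=Ta$ and $g=Sa$. Both are nonzero, since $R\succ0$. In particular, $K_{21}\ne0$ and $\mathcal W_2=\mathcal Y_1$. Both vectors lie in $\mathcal Y_1+\mathcal Y_2$, with $f\perp\mathcal Y_2$ and $g\perp\mathcal Y_1$.

For $\kappa\in(0,1)$, let $c=-\kappa|g|f/|f|$ and decompose

$$c-g=\mu+z,\qquad\mu\in\mathcal Y_1,\quad z\in\mathcal Y_2 .$$

Decision 1 is a leader. Moreover, $\hat y_2=Y_2(\mu+g)$ and $(I-P_2)(\mu+g)=c$. Every solution of $Y_2x=\hat y_2$ therefore satisfies

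$$|x|^2\ge|P_2(\mu+g)|^2=|\mu|^2+|g|^2-|c|^2>|\mu|^2,$$

so decision 2 is a follower.

Finally, $Z_1\mu=0$ by stationarity, and $a_2^\top Z_2\mu=\langle f,\mu\rangle=\langle f,c-g\rangle$. Hence

$$a^\top Ra+2a^\top Z\mu=a^\top Ra-2\langle f,g\rangle-2\kappa|f||g| .$$

This is negative for $\kappa$ close to $1$, and Lemma A.2 applies.

**Part (b).** Here $G_{21}=K_{21}\ne0$ and $\mathcal W_2=\mathcal Y_1$. Suppose that $T=0$. Since $v_1$ is a function of $P_1\omega$ and $v_2$ is a function of $O_2\omega$, both terms of $\mathbb E\,v^\top Z\omega$ vanish. By (3), $L$ is optimal.

Suppose instead that $T\ne0$. Since signals are not noisy, there are $a_1$ and $z$ with

$$N_2z=0,\qquad \alpha:=z^\top G_{21}a_1>0.$$

The vector $w=Y_2^\top z$ satisfies $|\Pi_2w|^2=z^\top N_2z=0$. Thus $w\in\mathcal Y_1\cap\mathcal Y_2$, and $Zw=0$.

The map $Z_2$ vanishes on $\mathcal Y_2$ but not on $\mathcal Y_1+\mathcal Y_2$. We can therefore choose $a_2$ and a sufficiently large $\mu_0\in\mathcal Y_1$ with $a^\top Ra+2a^\top Z\mu_0<0$. This inequality is unchanged when $\mu_0$ is replaced by $\mu=\mu_0+\beta w$.

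If $Y_2x=Y_2\mu+G_2a$, then $\langle w,x-\mu\rangle=\alpha$, and so

$$|x|^2-|\mu|^2=|x-\beta w|^2-|\mu_0|^2+2\beta\alpha .$$

For $\beta>|\mu_0|^2/(2\alpha)$, decision 2 is thus a follower. Decision 1 is a leader, and Lemma A.2 applies. □

### D Proof of Theorem 4.1(b)

By the Perron–Frobenius theorem, there is a nonnegative unit vector $z$ with $4z^\top\bar Mz>1$. For small $\epsilon>0$, put $a=\epsilon z$ and $\Delta=\bar Ma$. Let $\omega=(\omega_0,\omega_1,\dots,\omega_m)$.

If $\Delta_i=0$, set $y_i=\omega_0$ and $\zeta_i=0$. If $\Delta_i>0$, set

$$h_i=\frac1{2\Delta_i},\qquad y_i=h_i\omega_0+\omega_i+\sum_j\bar M_{ij}u_j,\qquad \zeta_i=\frac{h_i\omega_i-\omega_0}{\sqrt{1+h_i^2}} .$$

The cost is $\mathbb E\sum_i(u_i+\zeta_i)^2$. Signals are noisy, since $N_i\ge1$ whenever $K_i\ne0$. The strategy $L=0$ is stationary, with $R=I$, $G=K$, $Z\omega=\zeta$ and $\|T_i\|_{\rm op}\le1$. Hence its gain matrix satisfies $M\le\bar M$.

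**The zero strategy is not optimal.** Take $\mu=(1,0,\dots,0)$. Decisions with $\Delta_i=0$ are leaders. The others are followers, because the smallest solution of $Y_ix=\hat y_i$ has

$$|x|^2=\frac{(h_i+\Delta_i)^2}{1+h_i^2}=1+\frac{\Delta_i^2}{1+h_i^2}>1 .$$

Furthermore, as $\epsilon\to0$,

$$a^\top Ra+2a^\top Z\mu=\epsilon^2-\sum_i\frac{4a_i\Delta_i}{\sqrt{1+4\Delta_i^2}}=\epsilon^2\big(1-4z^\top\bar Mz+o(1)\big).$$

This is negative for small $\epsilon$, and Lemma A.2 applies.

**The zero strategy is the best linear strategy.** Let $L'$ be linear with $J(L')\le J(0)\le m$. Its actions satisfy $\|u\|\le2\sqrt m$. Put $c=\|\bar M\|_{\rm op}\ge\|K\|_{\rm op}$ and $h=\min_{\Delta_i>0}h_i$. Note that $h\to\infty$ as $\epsilon\to0$.

If $\Delta_i>0$, then $\|y_i\|\ge h-2c\sqrt m$, and $\zeta_i$ is uncorrelated with $h_i\omega_0+\omega_i$. For small $\epsilon$, it follows that

$$|\mathbb E\,u_i\zeta_i|=|L_i'|\,\big|\mathbb E\,(Ku)_i\zeta_i\big|\le\frac{\|u_i\|\,\|(Ku)_i\|}{h-2c\sqrt m}.$$

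Summing over $i$ gives

$$J(L')-J(0)\ \ge\ \|u\|^2\Big(1-\frac{2c}{h-2c\sqrt m}\Big).$$

For small $\epsilon$ the last factor is positive, which forces $u=0$. □

### E Proof of Theorem 4.2

Put $B=C^\top A$ and $E=C^\top C-I$, and assume that $\eta(2b+1)\le1/2$. Then $\|B\|_{\rm op}\le2b$, and

$$Y=(I-KL)^{-1}H,\qquad Z=(I-LK)^{-\top}\big(B+(I+E)LY\big).$$

With $B$ and $H$ fixed, regard the update (9) as a function $U(L;K,E)$ on the convex domain

$$\|L\|_{\rm op}\le2b+1,\qquad \|K\|_{\rm op}\le\eta,\qquad\|E\|_{\rm op}\le\eta,$$

with $L$ block diagonal and $K$ strictly block lower triangular.

On this domain, $(I-KL)^{-1}$ and $(I-LK)^{-1}$ have norm at most $2$. The private noise gives $Y_iY_i^\top\succeq N_i\succeq I$. Thus $U$ is built from a fixed number of sums, products, transposes, extractions of the block diagonal, and inversions whose results have norm at most $2$. Extracting the block diagonal does not increase the operator norm. By the product rule and the formula for the derivative of an inverse, the first and second derivatives of $U$ are bounded in operator norm by a constant depending only on $b$.

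At $K=0$ and $E=0$, the update does not depend on $L$:

$$U_i(L;0,0)=-B_iH_i^\top(H_iH_i^\top)^{-1}.$$

This has norm at most $2b$. The mean value theorem in $(K,E)$ now gives a constant $c(b)$ such that

$$\|U(L;K,E)\|_{\rm op}\le2b+c(b)\eta,$$

and such that $L\mapsto U(L;K,E)$ has Lipschitz constant at most $c(b)\eta$. For small $\eta$, the update is therefore a $\tfrac12$-contraction of the ball $\|L\|_{\rm op}\le2b+1$ into itself. Its iterates converge at the stated rate, and the limit $L$ satisfies $Z_iY_i^\top=0$ for all $i$.

At this stationary strategy, $\lambda_{\min}(R)\ge1/2$ for small $\eta$. Also $\|G\|_{\rm op}\le2\eta$, and $\|Z\|_{\rm op}$ is bounded in terms of $b$. Since $N_i\succeq I$, signals are noisy and $|S_ia|\le|G_ia|$. By Cauchy–Schwarz, every square-integrable $v$ satisfies

$$\sum_i\|T_iv\|\|S_iv\|\le\|Z\|_{\rm op}\|G\|_{\rm op}\|v\|^2.$$

Hence $\Lambda\ge\tfrac12-8\eta\|Z\|_{\rm op}$, which is positive once $\eta$ is small in terms of $b$. Theorem 3.3 completes the proof. □
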